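# Rent Placement without Alignment: Compensated Compression under Belief Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A seller whose bidders misjudge the competition must choose the configurations of rival bids in which to concede information rent. Lu and Zhang (2026) show that beliefs alone determine this choice when each type's cheapest configuration is also uniquely the least attractive to every imitator. We ask what can be said without that alignment.

**Methodology/results:** We keep their finite-type model, with full-support beliefs, statewise participation, and unrestricted transfers. When types hold different beliefs and each has a unique most overweighted rival value, her *peak*, we characterize when every rent schedule can be compressed to one state per report while compensating imitators. A strict version of this condition, weaker than alignment, gives the same unique fixed-point solution. It holds whenever peaks are distinct and the number of bidders exceeds an explicit logarithmic threshold with a best possible constant. For arbitrary beliefs, every optimal schedule pays a report only when boundedly many rivals are away from that type's peak values. The bound depends only on her own likelihood ratios and frequency. For almost every belief system and sufficiently many bidders, a report needs no more states than there are types sharing its peak. Under efficient allocation these states can be chosen without knowing the values, which affect only the required number of bidders.

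**Managerial implications:** Attraction to imitators can move optimal rent only a limited distance from the states its recipient overweights most. The search for a payment rule can be confined to that neighborhood without losing revenue.

**Keywords:** auctions; subjective beliefs; information rent; incentive compatibility; linear programming

## 1. Introduction

A rebate paid in one configuration of rival bids is inexpensive when its recipient exaggerates the chance of that configuration. Other types can claim the same rebate by misreporting, and they value it under their own beliefs. The seller must weigh the direct cost of a rebate against this leakage.

Lu and Zhang (2026, Theorem 1) solve the problem when the two considerations agree. Their condition (C1) gives each report a unique cheapest state. Their condition (C2) requires that state to uniquely minimize leakage to every other type. The optimal rule then pays each report in one state, and a contraction determines the amounts. When (C2) fails, they provide a loss bound and a shadow-price certificate, but the exact location of rent depends on endogenous multipliers.

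We show that leakage has a bounded price. A seller who moves rent toward a cheaper state can compensate the affected imitators with small bets on the states that *they* overweight most. The cost of these bets can be bounded before the auction is solved. This leads to three results for $m$ bidders and $n$ types.

*First, we weaken alignment and keep the exact solution.* Theorem 1 obtains the unique one-state optimum from a condition implied by (C1)–(C2). The condition also holds, with no assumption on leakage rankings, if the types have unique and distinct peaks and
$$\sigma^m<(1-\sigma)\,q_{\min}.$$
Here $q_{\min}$ is the smallest type frequency, and $\sigma<1$ is the largest ratio of a type's second-highest to highest subjective-to-objective likelihood ratio. The right side cannot be multiplied by any constant greater than one.

*Second, we confine optimal rent under arbitrary full-support beliefs.* Theorem 2 bounds the number of rivals who can be away from a type's peak values in a state where she receives rent. The bound does not involve $m$, $n$, the values, the allocation, or any other type's beliefs. It is asymptotically sharp for rare types.

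*Third, we separate location from level for almost all beliefs in thick markets.* Theorem 3 allows shared peaks, which (C1)–(C2) exclude. Under efficient allocation and with sufficiently many bidders, both the states carrying rent and a system of binding constraints can be fixed in advance. Rent levels then solve linear equations. The bidder threshold in this result is not explicit.

All three results concern exact optima at known beliefs. They allow payments to bidders and do not cover a ban on subsidies.

### 1.1. Related Literature and Positioning

The model, the fixed-point method for rent levels, and the use of the dual program come from Lu and Zhang (2026). Our Theorem 1 contains the optimality and fixed-point conclusions of their Theorem 1. It is consistent with their necessity result, which concerns changing one report's schedule while all others stay fixed. Their Proposition 1 gives an optimum with at most $n$ states per report. Our Theorem 2 locates those states, and Theorem 3 refines the count.

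Transfers contingent on other agents' reports or on public signals go back to Crémer and McLean (1988) and Riordan and Sappington (1988). Demougin and Garvie (1991) and Gary-Bobo and Spiegel (2006) add limited liability. Danau and Vinella (2018) show that global incentive constraints can call for richer lotteries than a single reward and a uniform punishment. In these papers the parties agree on probabilities. Eliaz and Spiegler (2007) study the design of bets between parties who disagree.

Two of our tools have earlier sources. The compensating bets are proper scoring rules (Savage 1971) applied to one rival's report, as in peer prediction (Miller et al. 2005). The eventual stability of an optimal basis follows the idea of asymptotic linear programming (Jeroslow 1973). The additional work in Theorem 3 is to show that one basis serves all value vectors.

**Roadmap.** Section 2 sets up the program. Section 3 treats compression to one state, and Section 4 treats general beliefs. Section 5 concludes. Proofs are in the appendix.

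**Notation.** Let $\mathcal N=\{1,\dots,n\}$ and $N=m-1$. We write $\mathbf e_r$ for a unit vector, $|\cdot|$ for the sum of the entries of a nonnegative vector, and $a^+=\max\{a,0\}$.

## 2. Environment and Design Framework

One object is sold to $m\ge2$ risk-neutral bidders. Values are drawn independently from $T_1>\dots>T_n>0$, $n\ge2$, with probabilities $q_1,\dots,q_n>0$. Type $j$ believes that her rivals are independent draws from $\boldsymbol\pi_j$, where every $\pi_{jr}>0$. The seller knows $\mathbf q$ and $\boldsymbol\pi$.

**Mechanisms.** A *state* is a vector of rival report counts in $\mathcal K=\{\mathbf k\in\mathbb Z_+^n:|\mathbf k|=N\}$. Let $\Phi$ and $\phi_j$ be the multinomial laws on $\mathcal K$ generated by $\mathbf q$ and $\boldsymbol\pi_j$. In a symmetric mechanism, report $h$ wins with probability $p_h(\mathbf k)$ and pays $T_hp_h(\mathbf k)-u_h(\mathbf k)$. Statewise participation requires the rent $u_h(\mathbf k)$ to be nonnegative. With $P_{jh}=\phi_j\cdot p_h$, truthful reporting is an equilibrium when
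$$\phi_j\cdot(u_j-u_h)\ge(T_j-T_h)P_{jh}\qquad(j\ne h).$$
For a given allocation, maximizing revenue means minimizing total rent $m\sum_hq_h\,\Phi\cdot u_h$. The *efficient* allocation is $p_h(\mathbf k)=\mathbf 1(k_1=\dots=k_{h-1}=0)/(k_h+1)$.

**Peaks.** Normalize each type's likelihood ratios by their maximum:
$$t_{jr}=\frac{\pi_{jr}/q_r}{\max_s\pi_{js}/q_s}\in(0,1],\qquad \theta_j(\mathbf k)=\prod_rt_{jr}^{k_r},\qquad \Lambda_j=\Big(\max_s\frac{\pi_{js}}{q_s}\Big)^N.$$
Then $\phi_j=\Lambda_j\theta_j\Phi$. Any positive row $\mathbf t_j$ with maximum one corresponds to the belief $\pi_{jr}\propto q_rt_{jr}$.

The *peak set* of type $h$ is $R_h=\{r:t_{hr}=1\}$. Fix $r_h\in R_h$ and call $\mathbf k_h^*=N\mathbf e_{r_h}$ her *peak state*. Define
$$\sigma_h=\max_{r\notin R_h}t_{hr}<1\quad(\text{when }\boldsymbol\pi_h\ne\mathbf q),\qquad \tau_h=\max_{j\ne h,\;r\in R_h}t_{jr}\le1.$$
The conditions of Lu and Zhang (2026) are as follows.

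**(C1)** Every $R_h$ is a singleton.

**(C2)** For all $j\ne h$, $\mathbf k_h^*$ is the unique minimizer of $\theta_j/\theta_h$ on $\mathcal K$.

**The rent program.** We describe a schedule by its objective outlays $v_h(\mathbf k)=\Phi(\mathbf k)u_h(\mathbf k)$. The seller solves
$$\min_{\mathbf v\ge0}\ \sum_hq_h|v_h|\quad\text{s.t.}\quad M_{jh}(\mathbf v):=\theta_j\cdot(v_j-v_h)\ge d_{jh}\quad(j\ne h),\tag{P}$$
where $d_{jh}=(T_j-T_h)P_{jh}/\Lambda_j$. We call the objective the *cost*, $M_{jh}$ an *incentive margin*, and $\theta_h\cdot v_h$ the normalized *perceived rent*.

Values and allocation enter only through $\mathbf d$. A statement about every $\mathbf d$ therefore covers every implementable symmetric allocation, including a revenue-maximizing one. It also covers the bid-band program with band-constant beliefs in Lu and Zhang (2026, Theorem 4).

The dual variables $y_{jh}\ge0$ must satisfy
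$$\theta_h(\mathbf k)\,Y_h-\sum_{j\ne h}y_{jh}\theta_j(\mathbf k)\le q_h\quad\text{for all }h,\mathbf k,\qquad Y_h:=\sum_{i\ne h}y_{hi}.\tag{D}$$
If (P) is feasible, both programs attain their optima. Every optimal schedule then pays report $h$ only where (D) is tight at an optimal $\mathbf y$. The following lemma limits the multipliers uniformly in the number of bidders.

**Lemma 1 (Bets on one rival).** *Fix $h,s\in\mathcal N$ and a sign, and let $\epsilon_j=[\pm(t_{hs}t_{jr_h}-t_{js})]^+$. There is a schedule with cost at most one, nonnegative margins, and $M_{jh}\ge\epsilon_j$ for all $j\ne h$. It pays each report $i$ only in a state with $k_{r_i}\ge N-1$. Consequently, every $\mathbf y\ge0$ satisfying (D) at those report–state pairs obeys*
$$\sum_{j\ne h}y_{jh}\,[\pm(t_{hs}t_{jr_h}-t_{js})]^+\le1.\tag{1}$$

If $\boldsymbol\pi_j\ne\boldsymbol\pi_h$, then $\mathbf t_j$ and $\mathbf t_h$ are not proportional, so $\epsilon_j>0$ for some $s$ and some sign.

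## 3. Compensated Compression

We let the seller revise all reports' rents together.

**Definition 1.** States $\mathbf k_1^\circ,\dots,\mathbf k_n^\circ$ permit *universal compensated compression* if every nonnegative schedule can be replaced by a nonnegative schedule that pays each report $h$ only at $\mathbf k_h^\circ$, costs no more, and lowers no incentive margin or perceived rent.

We will use the following weakening of (C1)–(C2).

**(DP)** *Distinct peaks.* Condition (C1) holds and $r_1,\dots,r_n$ are distinct.

For example, (DP) holds whenever each type overweights her own value strictly more than any other. Under (DP), let $\sigma=\max_h\sigma_h$ and define
$$\mathcal R_{\mathbf d}(\mathbf z)_j=\max\Big\{0,\ \max_{i\ne j}\big[t_{jr_i}^Nz_i+d_{ji}\big]\Big\}.$$
This map is a sup-norm contraction with modulus at most $\sigma^N$. Denote its fixed point by $\mathbf z(\mathbf d)$.

Let $\mathbf v^{h,\mathbf k}$ be the schedule whose only nonzero entry is $v_h(\mathbf k)=1$. It costs $q_h$. Its *replacement cost* is
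$$c_h(\mathbf k)=\sum_jq_j\,z_j\big(\mathbf M(\mathbf v^{h,\mathbf k})\big),$$
which depends only on $\mathbf q$, $\boldsymbol\pi$, and $m$.

**(CC)** *Cheap compensation.* Condition (DP) holds and $c_h(\mathbf k)<q_h$ for every $h$ and every $\mathbf k\ne\mathbf k_h^*$.

**Theorem 1 (Compensated compression).**

*(i) Suppose (C1) holds and no two types have the same belief. States $(\mathbf k_h^\circ)$ permit universal compensated compression if and only if they are the peak states, (DP) holds, and $c_h(\mathbf k)\le q_h$ for all $h$ and $\mathbf k$.*

*(ii) Under (CC), for every $\mathbf d$, program (P) has a unique optimum, with rents*
$$u_h^*(\mathbf k)=\frac{z_h(\mathbf d)}{\Phi(\mathbf k_h^*)}\,\mathbf 1(\mathbf k=\mathbf k_h^*).$$
*The iterates of $\mathcal R_{\mathbf d}$ starting at zero increase to $\mathbf z(\mathbf d)$.*

*(iii) Conditions (C1)–(C2) imply (CC). Condition (CC) also follows from (DP) together with*
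$$\sigma_h\tau_h^{\,m-1}<(1-\sigma_h)\,q_h\qquad\text{for all }h.\tag{2}$$
*In particular, (DP) and $\sigma^m<(1-\sigma)q_{\min}$ suffice.*

Under (C1)–(C2), substituting $\hat U_h=\Lambda_hz_h$ in part (ii) gives the rent-level program and fixed point of Lu and Zhang (2026). Whether (C2) holds does not depend on $m$. Condition (2), by contrast, holds for every belief system with distinct peaks once $m$ is large enough.

To interpret (2), take one unit of report $h$'s outlay away from her peak and move the perceived rent it delivers to the peak. This saves at least $(1-\sigma_h)q_h$. Each imitator can then be compensated at her own peak with an outlay of roughly $\sigma_h\tau_h^{m-1}$ or less. Competition shrinks the compensation while the guaranteed saving stays fixed.

**Example 1 (One more bidder restores the simple rule).** Lu and Zhang (2026, Example 1) use
$$\mathbf q=(0.4,0.4,0.2),\qquad\boldsymbol\pi=\begin{pmatrix}0.68&0.30&0.02\\0.15&0.60&0.25\\0.10&0.10&0.80\end{pmatrix}$$
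to show that paying only at peak states can be suboptimal with two bidders. These beliefs violate (C2) for every $m$. The appendix verifies (CC) for every $m\ge3$. With three or more bidders, the peak-state rule is thus uniquely optimal for all values and every symmetric allocation.

## 4. Rent Placement under General Beliefs

### 4.1. How Far Rent Can Move

We now allow tied peaks, shared peaks, identical beliefs, and any $m\ge2$. Let $\ell_h(\mathbf k)=\sum_{r\notin R_h}k_r$ count the rivals outside type $h$'s peak set. If $\boldsymbol\pi_h=\mathbf q$, this count is always zero. Otherwise, let $L_h$ be the largest integer $\ell\ge1$ with $q_h(1-\sigma_h^\ell)\le\ell\sigma_h^{\ell-1}$.

**Theorem 2 (Localization).** *Take any full-support beliefs and any $\mathbf d$ for which (P) is feasible. If an optimal schedule has $u_h(\mathbf k)>0$ and $\ell=\ell_h(\mathbf k)\ge1$, then*
$$q_h(1-\sigma_h^\ell)\le\ell\,\sigma_h^{\ell-1}\tau_h^{\,m-2}.\tag{3}$$
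*Hence*
$$\ell\le L_h\le1+\frac{2\log\big(1/[q_h(1-\sigma_h)]\big)}{\log(1/\sigma_h)}.$$

Under (C1) alone, the $n\binom{m+n-2}{n-1}$ variables of (P) can therefore be reduced to at most $\sum_h\binom{n-1+L_h}{n-1}$ without losing any optimum. This number does not grow with $m$. The retained states for report $h$ can be listed without knowing any imitator's beliefs.

### 4.2. Sharpness of the Bounds

**Proposition 1 (Matching examples).** *Let $n=3$, $m\ge2$, $\sigma\in(0,1)$, and $\mathbf q=(1-2\varepsilon,\varepsilon,\varepsilon)$ with $0<\varepsilon<1/3$. Fix the efficient allocation.*

*(i) If $(1-2\varepsilon)\sigma^m>(1-\sigma)\varepsilon$, there are values and beliefs satisfying (DP), with $\max_h\sigma_h=\sigma$, for which every optimum pays report 2 a positive rent away from its peak state.*

*(ii) For each $\rho\in(0,\sigma)$, there are values and beliefs satisfying (C1), with $\sigma_2=\sigma$, for which every optimum pays report 2 a positive rent, and does so only in states with*
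$$\ell_2(\mathbf k)\ge\min\left\{m-1,\ \frac{1}{\log(1/\rho)}\log\frac{(1-2\varepsilon)(\sigma-\rho)}{\varepsilon(1-\sigma)}\right\}.$$

Taking $\varepsilon$ small in part (i) shows that $\sigma^m<c(1-\sigma)q_{\min}$ is insufficient for every constant $c>1$. For part (ii), the definition of $L_2$ gives $L_2\sim\log(1/\varepsilon)/\log(1/\sigma)$ as $\varepsilon\downarrow0$. With enough bidders, the ratio of the lower bound to $L_2$ tends to $\log\sigma/\log\rho$, which can be made arbitrarily close to one.

### 4.3. Location before Level in Thick Markets

Under (C1), let $g_h$ be the number of types whose peak is $r_h$, including $h$. An *offset* for report $h$ is a vector $\mathbf a\in\mathbb Z_+^n$ with $a_{r_h}=0$. For every $N\ge|\mathbf a|$, it names the state $\mathbf a+(N-|\mathbf a|)\mathbf e_{r_h}$. Let
$$\kappa(\mathbf T)=\frac{T_1-T_n}{\min_{j<n}(T_j-T_{j+1})}.$$

**Theorem 3 (Generic separation).** *Fix $n$ and $\mathbf q$. For Lebesgue-almost every $\boldsymbol\pi$, condition (C1) holds and there is a constant $m_0=m_0(\mathbf q,\boldsymbol\pi)$ with the following properties.*

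*(i) For all $m\ge m_0$ and every $\mathbf d$, each optimal schedule pays report $h$ in at most $g_h$ states.*

*(ii) There are sets $S_h$ of at most $g_h$ offsets and a set $E$ of ordered pairs, all depending only on $(\mathbf q,\boldsymbol\pi)$, such that the following holds under efficient allocation. For every $\mathbf T$ and every $m\ge m_0(1+\log\kappa(\mathbf T))$, restrict each $v_h$ to the states named by $S_h$. Then*
$$M_{jh}(\mathbf v)=d_{jh},\qquad(j,h)\in E,$$
*is a nonsingular square linear system, and its solution is an optimal schedule.*

To compare coverage, take $\mathbf q$ uniform and draw the belief rows independently and uniformly from the simplex. The peaks are then independent and uniform. Since (C1)–(C2) imply (DP), they hold with probability at most $n!/n^n$, which is below $0.0004$ for ten types. Theorem 3 applies with probability one. Its bound $\sum_hg_h$ on the total number of rent-carrying entries has expectation $2n-1$.

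## 5. Managerial Implications and Conclusion

*Compare the cost of compensation with the saving.* A state need not minimize leakage to be the right place for a rebate. With distinct peaks, inequality (2) is a direct sufficient test that one rebate state per report is exactly optimal.

*Look first at shared peaks.* For generic beliefs and many bidders, a report needs several rebate states only if another type shares its peak. In every market, Theorem 2 limits where those states can lie.

These conclusions assume that the seller knows the beliefs and may pay bidders. Optimal rebates can be large and attached to rare events. Our proofs do not extend to a ban on subsidies, because the compensating bets may then be infeasible. An explicit threshold for Theorem 3 also remains open.

## Appendix. Technical Proofs of Main Results

### Proof of Lemma 1

Consider two bets for each report $i$. Bet A has outlay $1$ at $(N-1)\mathbf e_{r_i}+\mathbf e_s$. Bet B has outlay $t_{hs}$ at $(N-1)\mathbf e_{r_i}+\mathbf e_{r_h}$. Type $j$ values them at
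$$t_{jr_i}^{N-1}t_{js}\qquad\text{and}\qquad t_{jr_i}^{N-1}t_{hs}t_{jr_h},$$
respectively. Assign each report a bet that its own type weakly prefers. The cost is at most $\sum_iq_i=1$.

Type $j$ obtains $\max\{t_{js},t_{hs}t_{jr_h}\}$ from her own report. She obtains no more from any other because $t_{jr_i}\le1$, so all margins are nonnegative. Type $h$ is indifferent between her two bets. Assigning her A gives $M_{jh}\ge(t_{hs}t_{jr_h}-t_{js})^+$ for all $j\neq h$. Assigning her B gives the inequality with the opposite sign.

Multiplying (D) by this schedule and summing yields $\sum_{j\ne i}y_{ji}M_{ji}\le1$, which implies (1). ∎

### Proof of Theorem 1

*Step 1 (schedules at peak states).* Assume (DP). A schedule with outlays $\mathbf z\ge0$ at the peak states has margins $M_{ji}=z_j-t_{jr_i}^Nz_i$. It is feasible for $\mathbf d$ exactly when $\mathbf z\ge\mathcal R_{\mathbf d}(\mathbf z)$. The map is monotone and contractive, so its iterates from zero increase to $\mathbf z(\mathbf d)$ and stay below every feasible $\mathbf z$. Hence $\mathbf z(\mathbf d)$ is the unique cheapest feasible schedule of this form. In particular, $c_h(\mathbf k)$ is the least cost of a peak-state schedule whose margins are at least those of $\mathbf v^{h,\mathbf k}$.

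*Step 2 (replacement).* Still under (DP), let $\mathbf z^{h,\mathbf k}=\mathbf z(\mathbf M(\mathbf v^{h,\mathbf k}))$. Since $M_{hi}(\mathbf v^{h,\mathbf k})=\theta_h(\mathbf k)$, we have $z_h^{h,\mathbf k}\ge\theta_h(\mathbf k)$. Replace an arbitrary $\mathbf v\ge0$ by the peak-state schedule
$$\sum_{h,\mathbf k}v_h(\mathbf k)\,\mathbf z^{h,\mathbf k}.$$
By linearity, no margin or perceived rent falls. The new cost is $\sum_{h,\mathbf k}v_h(\mathbf k)c_h(\mathbf k)$. This proves sufficiency in (i).

We always have $c_h(\mathbf k_h^*)\le q_h$, because $\mathbf v^{h,\mathbf k_h^*}$ is itself a peak-state schedule. Under (CC), the replacement is therefore strictly cheaper whenever $\mathbf v$ pays some report away from its peak state. Together with Step 1, this proves (ii).

*Step 3 (necessity).* Suppose $(\mathbf k_h^\circ)$ permits universal compensated compression. A replacement $\mathbf z$ for $\mathbf v^{h,\mathbf k_h^*}$ satisfies $\theta_h(\mathbf k_h^\circ)z_h\ge1$ and $q_hz_h\le q_h$. Thus $\theta_h(\mathbf k_h^\circ)=1$, and (C1) gives $\mathbf k_h^\circ=\mathbf k_h^*$.

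If $r_j=r_h$ for some $j\ne h$, every peak-state schedule has $M_{jh}+M_{hj}=0$. Because $\boldsymbol\pi_j\ne\boldsymbol\pi_h$, Lemma 1 supplies a schedule for which this sum is positive, and that schedule has no replacement. Hence (DP) holds. Step 1 now gives $c_h(\mathbf k)\le q_h$, completing (i).

*Step 4 (alignment).* Assume (C1)–(C2). The state $\mathbf k_h^*$ uniquely minimizes $\theta_j/\theta_h$, while $\mathbf k_j^*$ uniquely maximizes it. There are at least two states, so these differ and (DP) holds.

Replace $\mathbf v^{h,\mathbf k}$ by $\mathbf z=\theta_h(\mathbf k)\mathbf e_h$. Only the margins $M_{jh}$ can change. They do not fall, since (C2) gives $\theta_j(\mathbf k_h^*)\theta_h(\mathbf k)\le\theta_j(\mathbf k)$. Therefore $c_h(\mathbf k)\le q_h\theta_h(\mathbf k)<q_h$ for $\mathbf k\ne\mathbf k_h^*$.

*Step 5 (competition).* Assume (DP) and (2). Fix $\mathbf k\ne\mathbf k_h^*$, so that $\theta_h(\mathbf k)\le\sigma_h$. Set
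$$z_h=\frac{\sigma_h}{1-\sigma_h^N\tau_h^N},\qquad z_j=\tau_h^Nz_h\quad(j\ne h).$$
For distinct $i,j\ne h$,
$$M_{hj}\ge z_h-\sigma_h^Nz_j=\sigma_h,\qquad M_{jh}\ge z_j-\tau_h^Nz_h=0,\qquad M_{ji}\ge z_j-z_i=0.$$
These margins are at least those of $\mathbf v^{h,\mathbf k}$. The cost $z_h[q_h+(1-q_h)\tau_h^N]$ is less than $q_h$ because
$$\sigma_hq_h+(1-q_h)\sigma_h\tau_h^N+q_h\sigma_h^N\tau_h^N\le\sigma_hq_h+\sigma_h\tau_h^N<q_h.$$
This argument uses (2) only for report $h$. Finally, (DP) gives $\sigma_h,\tau_h\le\sigma$, which proves the last assertion. ∎

### Verification of Example 1

The normalized rows are
$$\mathbf t_1=(1,\tfrac{15}{34},\tfrac1{17}),\qquad\mathbf t_2=(\tfrac14,1,\tfrac56),\qquad\mathbf t_3=(\tfrac1{16},\tfrac1{16},1).$$
Condition (DP) holds, and (C2) fails because $t_{13}/t_{23}<t_{12}/t_{22}$. Reports 1 and 3 satisfy (2) for every $m\ge2$.

For report 2, let $N\ge2$ and $\mathbf k^\circ=(N-1)\mathbf e_2+\mathbf e_3$. Every state other than $\mathbf k_2^*$ and $\mathbf k^\circ$ has $\theta_2(\mathbf k)\le25/36$. Substitution in $M_{ji}=z_j-t_{ji}^Nz_i$ shows that each schedule below has margins at least those of $\mathbf v^{2,\mathbf k}$.

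| State | Replacement $\mathbf z$ | Cost |
|---|---|---|
| $\mathbf k\notin\{\mathbf k_2^*,\mathbf k^\circ\}$ | $\theta_2(\mathbf k)\,(0.2,\,1.02,\,0.01)$ | at most $0.341$ |
| $\mathbf k^\circ$, $N=2$ | $(0.14,\,0.845,\,0.001)$ | $0.3942$ |
| $\mathbf k^\circ$, $N\ge3$ | $(0.08,\,0.845,\,0.001)$ | $0.3702$ |

Each cost is below $q_2=0.4$, so (CC) holds. ∎

### Proof of Theorem 2

Let $\mathbf y$ be dual optimal. Write $\mathbf k=\mathbf k^0+\mathbf e_{s_1}+\dots+\mathbf e_{s_\ell}$, where $\mathbf k^0$ is supported on $R_h$ and each $s_i\notin R_h$. Put $\mathbf k'=\mathbf k^0+\ell\mathbf e_{r_h}$, so that $\theta_h(\mathbf k')=1$.

Constraint (D) is tight at $(h,\mathbf k)$. Combining this equality with $\theta_h(\mathbf k)$ times (D) at $(h,\mathbf k')$ eliminates $Y_h$ and gives
$$q_h[1-\theta_h(\mathbf k)]\le\sum_{j\ne h}y_{jh}\big[\theta_h(\mathbf k)\theta_j(\mathbf k')-\theta_j(\mathbf k)\big].\tag{4}$$
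Let $\alpha_{ji}=t_{hs_i}t_{jr_h}$ and $\beta_{ji}=t_{js_i}$. The bracket on the right equals $\theta_j(\mathbf k^0)[\prod_i\alpha_{ji}-\prod_i\beta_{ji}]$. Replacing each $\beta_{ji}$ by $\min\{\alpha_{ji},\beta_{ji}\}$ and telescoping shows that
$$\prod_i\alpha_{ji}-\prod_i\beta_{ji}\le\sum_i(\alpha_{ji}-\beta_{ji})^+\prod_{i'\ne i}\alpha_{ji'}.$$
We have $\alpha_{ji}\le\sigma_h\tau_h$ and $\theta_j(\mathbf k^0)\le\tau_h^{N-\ell}$. By (1), the right side of (4) is therefore at most
$$\sigma_h^{\ell-1}\tau_h^{N-1}\sum_{i=1}^\ell\sum_{j\ne h}y_{jh}(\alpha_{ji}-\beta_{ji})^+\le\ell\sigma_h^{\ell-1}\tau_h^{N-1}.$$
Since $\theta_h(\mathbf k)\le\sigma_h^\ell$, this proves (3), and $\tau_h\le1$ gives $\ell\le L_h$.

For $L=L_h$, the arithmetic–geometric mean inequality gives
$$1-\sigma_h^L=(1-\sigma_h)\sum_{i=0}^{L-1}\sigma_h^i\ge(1-\sigma_h)L\sigma_h^{(L-1)/2}.$$
The definition of $L_h$ then implies $q_h(1-\sigma_h)\le\sigma_h^{(L-1)/2}$, which is the stated bound. ∎

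### Proof of Proposition 1

*Step 1 (a common certificate).* Let $\bar P_{jh}=P_{jh}/\Lambda_j=\sum_{\mathbf k}\Phi(\mathbf k)\theta_j(\mathbf k)p_h(\mathbf k)$. These numbers lie in $(0,1]$ and strictly decrease in $h$. Let $\mathbf k^\circ$ minimize
$$f(\mathbf k)=\frac{q_2+q_1\theta_1(\mathbf k)}{\theta_2(\mathbf k)},$$
and suppose that
$$\theta_j(\mathbf k_1^*)\bar P_{12}<\bar P_{j1}\quad(j=2,3),\qquad\theta_3(\mathbf k^\circ)\bar P_{23}\le\theta_2(\mathbf k^\circ)\bar P_{32}.\tag{5}$$
Take $\mathbf T=(2+\eta,1+\eta,1)$ and the schedule whose only nonzero entries are
$$v_2(\mathbf k^\circ)=\frac{\eta\bar P_{23}}{\theta_2(\mathbf k^\circ)},\qquad v_1(\mathbf k_1^*)=\bar P_{12}+\theta_1(\mathbf k^\circ)v_2(\mathbf k^\circ).$$
Constraints $(1,2)$ and $(2,3)$ bind, and $(3,2)$ holds by (5). The other three are strict at $\eta=0$, so the schedule is feasible for small $\eta>0$.

The multipliers $y_{12}=q_1$ and $y_{23}=f(\mathbf k^\circ)$, with all others zero, satisfy (D) and complementary slackness. They are therefore optimal, and every optimal schedule pays report 2 only at minimizers of $f$. That rent is nonzero because $d_{23}>0$.

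*Step 2 (part (i)).* For small $\delta>0$, take
$$\mathbf t_1=(1,\sigma,\delta),\qquad\mathbf t_2=(\delta,1,\sigma),\qquad\mathbf t_3=(\delta,\delta,1),$$
and let $\mathbf k^\circ=(N-1)\mathbf e_2+\mathbf e_3$. As $\delta\downarrow0$, $f(\mathbf k^\circ)\to q_2/\sigma$. By hypothesis this is less than $f(\mathbf k_2^*)=q_2+q_1\sigma^N$. Every other state has $f\ge q_2/\max\{\sigma^2,\delta\}$. Thus $\mathbf k^\circ$ is the unique minimizer for small $\delta$.

The first part of (5) holds for $\delta<\varepsilon$, since $\theta_j(\mathbf k_1^*)=\delta^N$ and $\bar P_{j1}\ge\varepsilon^N$. The second holds because $\bar P_{23}=(\varepsilon\sigma)^N/m$, $\theta_2(\mathbf k^\circ)=\sigma$, and $\bar P_{32}\ge\varepsilon^N$.

*Step 3 (part (ii)).* Take $\mathbf t_1=(1,\rho,\rho)$ and $\mathbf t_2=\mathbf t_3=(1,\sigma,\sigma)$. Then $\theta_1\le\theta_2=\theta_3$, so (5) follows from the monotonicity of $\bar P_{jh}$ in $h$. With $\ell=\ell_2(\mathbf k)$, we have $f=(q_2+q_1\rho^\ell)/\sigma^\ell$. At a minimizer with $\ell<N$, comparison with $\ell+1$ gives $q_1\rho^\ell(\sigma-\rho)\le q_2(1-\sigma)$. Taking logarithms finishes the proof. ∎

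### Proof of Theorem 3

*Step 1 (genericity).* Tied peaks form a null set. Fix a pattern $(r_1,\dots,r_n)$ of unique peaks. The entries $t_{jr}$, $r\ne r_j$, are smooth coordinates on this set of beliefs and range over an open cube. Define
$$G_{jh}=\sum_{r\ge h}q_rt_{jr},\qquad G_{j,n+1}=0,\qquad\mathbf t_j^{\mathbf a}=\prod_rt_{jr}^{a_r}.$$
We impose two conditions.

**(G1)** The numbers $q_n$, $t_{jr}$ for $r\ne r_j$, and $G_{jh}$ for $h<n$ are multiplicatively independent. That is, no nontrivial product of their integer powers equals one.

**(G2)** For each $h$ and any $g_h+1$ distinct offsets $\mathbf a$ for $h$, the vectors $\big(1,(\mathbf t_j^{\mathbf a})_{j:r_j=r_h}\big)$ are linearly independent.

Apart from $q_n\in(0,1)$, the quantities in (G1) are nonconstant, pairwise nonproportional affine functions of the coordinates. By unique factorization, a nontrivial product of their powers is nonconstant. Each of the countably many possible relations therefore holds only on a null set. Each determinant in (G2) is a nonzero polynomial, because different permutations in its expansion give different monomials. Thus both conditions hold almost everywhere. Condition (G1) also makes the belief rows distinct.

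*Step 2 (reduction and part (i)).* Let $L=\max_hL_h\ge1$ and $N\ge L$. By Theorem 2, deleting all offsets with $|\mathbf a|>L$ leaves the optimal set unchanged. We work with this reduced program, whose index sets do not depend on $N$.

Put $x_{jr}=t_{jr}^N$. At the state named by offset $\mathbf a$ for report $h$,
$$\theta_j(\mathbf k)=x_{jr_h}\prod_s(t_{js}/t_{jr_h})^{a_s}.\tag{6}$$
The reduced program retains the states used in Lemma 1. Since beliefs are distinct, (1) bounds every feasible multiplier of its dual uniformly in $N$.

Suppose that, for infinitely many $N$, some feasible dual vector is tight at $g_h+1$ offsets for report $h$. Pass to a subsequence on which these offsets are fixed. For $r_j\ne r_h$ we have $x_{jr_h}\to0$, so at each of these offsets
$$q_h-Y_h\mathbf t_h^{\mathbf a}+\sum_{j\ne h:\,r_j=r_h}y_{jh}\mathbf t_j^{\mathbf a}\longrightarrow0.$$
By (G2), all $g_h+1$ coefficients must tend to zero. This is impossible because $q_h>0$. For large $N$, every feasible dual vector is thus tight at no more than $g_h$ offsets for report $h$. Complementary slackness proves (i).

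*Step 3 (rates and a stable basis).* Fix the efficient allocation. The second-price auction shows that (P) is feasible. Summing over ties gives
$$P_{jh}=\frac{(\sum_{r\ge h}\pi_{jr})^m-(\sum_{r>h}\pi_{jr})^m}{m\pi_{jh}}.$$
Multiply all variables by $m$ and introduce slacks $w_{jh}\ge0$. With $V_j=\theta_j\cdot v_j$, the constraints become
$$V_j-\theta_j\cdot v_h-w_{jh}=b_{jh},\qquad b_{jh}=(T_j-T_h)\frac{G_{jh}^m-G_{j,h+1}^m}{q_ht_{jh}}.\tag{7}$$
Regard the products in (6) as constants. The constraint matrix is then a polynomial matrix in the variables $\mathbf x=(x_{jr})_{r\ne r_j}$, and it does not involve $\mathbf T$.

Say that a sequence has *rate* $\rho>0$ if it is asymptotic to $c\rho^N$ for some $c\ne0$. Give the zero sequence rate zero. The symbols $\asymp$, $\ll$, and $\gtrsim$ compare rates and ignore signs. The rate of $b_{jh}$ is $G_{jh}$, which strictly decreases in $h$.

Let $\Gamma$ be the multiplicative group generated by the $t_{jr}$. By (G1), distinct monomials in $\mathbf x$ have distinct rates. Every nonzero rational function $F(\mathbf x)$ therefore has a rate $\prod_{j,\,r\ne r_j}t_{jr}^{e_{jr}}\in\Gamma$, with unique integer exponents, and an eventually constant sign. Considering the leading monomials of its numerator and denominator also gives
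$$x_{jr}\frac{\partial F}{\partial x_{jr}}=(e_{jr}+o(1))F.\tag{8}$$

The cosets $G_{jh}\Gamma$ with $h<n$ differ from one another and from $q_n\Gamma$. Every $G_{jn}=q_nt_{jn}$ lies in $q_n\Gamma$. In a sum $\sum F_{jh}(\mathbf x)b_{jh}$ with rational $F_{jh}$, two nonzero terms can thus have the same rate only if both have second index $n$. The leading coefficients of such tied terms add to a nonzero linear form in the differences $T_j-T_n$. For $\mathbf T$ outside a hyperplane, the sum consequently has the largest rate among its terms.

Choose a reference value vector $\mathbf T^0$ with this property for all of the following finitely many coefficient vectors:

- each row $\Delta$ of the inverse of a basis matrix, viewed as a rational function of $\mathbf x$;
- the vectors $\partial_j\Delta$ and $\partial_j\Delta-\Delta$ for each $j$ with $r_j\ne n$, where $\partial_j=x_{jn}\,\partial/\partial x_{jn}$.

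At $\mathbf T^0$, some basis, with matrix $B(\mathbf x)$, is primal and dual feasible for infinitely many $N$. Its determinant, basic variables, and reduced costs have eventually constant signs, so it is primal and dual feasible for all large $N$. Its basic variables have positive rates and are eventually positive.

Steps 4 and 5 concern this basic solution at $\mathbf T^0$ and its dual $\mathbf y$. By (6),
$$|v_h|\asymp V_h,\qquad\theta_j\cdot v_h\asymp x_{jr_h}V_h.\tag{9}$$

*Step 4 (no $V_h$ has a rate in $q_n\Gamma$ that exceeds $q_n$).* Call a rate *excessive* if it lies in $q_n\Gamma$ and exceeds $q_n$, or if it lies in $G_{jh}\Gamma$ for some $h<j$. Every negative $b_{jh}$ has an excessive rate, and no positive $b_{jh}$ does. Dividing an excessive rate by any $t_{jr}$ leaves it excessive.

Suppose some $V_h$ has an excessive rate. Let $W$ be the largest such rate, and let $Z$ be the set of types whose $V_h$ has rate $W$. Take $h\in Z$. If $b_{hi}>0$, then $b_{hi}\le V_h$ by (7). The two rates differ, so $b_{hi}\ll V_h$.

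Now suppose $y_{hi}>0$ for large $N$. Then $\theta_h\cdot v_i=V_h-b_{hi}$. The right side has rate $W$ if $b_{hi}>0$, and rate $\max\{W,G_{hi}\}$ if $b_{hi}<0$. Either rate is excessive and at least $W$. By (9), the same holds for $V_i$, so $i\in Z$.

Complementary slackness gives $q_h|v_h|=Y_hV_h-\sum_{j\ne h}y_{jh}\,\theta_j\cdot v_h$. Sum over $h\in Z$ and discard the nonpositive terms with $j\notin Z$:
$$\sum_{h\in Z}q_h|v_h|\le\sum_{h,i\in Z,\;h\ne i}y_{hi}(V_h-\theta_h\cdot v_i)\le\sum_{h,i\in Z,\;h\ne i}y_{hi}b_{hi}^+=o(W^N).$$
The last equality uses the uniform bound on $\mathbf y$. The left side is positive and has rate $W$, a contradiction.

*Step 5 (each basic variable has one dominant term).* Let $\xi=\Delta\cdot\mathbf b$ be a basic variable, where $\Delta$ is the corresponding row of $B^{-1}$. Let $\Omega=\omega^N$, where $\omega$ is the largest rate among the terms $\Delta_{ih}b_{ih}$.

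Suppose two terms attain this rate. By Step 3, they have indices $(j,n)$ and $(j',n)$ with $j<j'<n$. Then $\omega\in q_n\Gamma$, and $\Delta_{ih}b_{ih}\ll\Omega$ whenever $h<n$. We have $b_{jh}\gg b_{jn}$ for $h<n$. Also $V_j\ge b_{j,j+1}$, and $j+1<n$. Hence
$$\Delta_{jh}\ll\Delta_{jn}\quad(h<n),\qquad\Delta_{jn}V_j\gg\Omega.\tag{10}$$
Because $\Delta B$ is a unit row, the product $\Delta_{jh}w_{jh}$ equals $-\xi$ if $w_{jh}$ is the variable $\xi$, and is zero otherwise. By (7),
$$\Delta_{jh}V_j-\Delta_{jh}\,\theta_j\cdot v_h=\Delta_{jh}b_{jh}+\Delta_{jh}w_{jh}=O(\Omega).\tag{11}$$

*Case 1: $r_j=n$.* Multiply the entries of $\Delta B$ in the basic rent columns of report $j$ by the corresponding variables and add. This gives
$$V_j\sum_{h\ne j}\Delta_{jh}-\sum_{i\ne j}\Delta_{ij}\,\theta_i\cdot v_j\in\{0,\xi\}.$$
By (9) and (10), some $i$ must have $\Delta_{ij}x_{in}\gtrsim\Delta_{jn}$. Since $G_{ij}>q_nt_{in}$ and $G_{jn}=q_n$,
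$$\Delta_{ij}b_{ij}\gg\Delta_{ij}x_{in}q_n^N\gtrsim\Delta_{jn}q_n^N\asymp\Omega.$$
This contradicts the definition of $\Omega$.

*Case 2: $r_j\ne n$.* Let $H=\{h:r_h=n\}$. The variable $x_{jn}$ occurs in $B$ only in rows $(j,h)$ with $h\in H$, where it multiplies the entries in report $h$'s columns. Apply $\partial_j$ to the constant row $\Delta B$ and multiply by the basic solution to obtain
$$(\partial_j\Delta)\cdot\mathbf b=\sum_{h\in H}\Delta_{jh}\,\theta_j\cdot v_h.\tag{12}$$
Put $Q=\sum_{h\in H}\Delta_{jh}$. Summing (11) over $H$ shows that, for a fixed $\iota\in\{0,1\}$,
$$QV_j=(\partial_j\Delta-\iota\Delta)\cdot\mathbf b+\sum_{h\in H}\Delta_{jh}b_{jh}.\tag{13}$$
The right side is $O(\Omega)$ by (8). If $n\in H$, then (10) gives $QV_j\gg\Omega$. Hence $n\notin H$, and the last sum in (13) is $o(\Omega)$.

The tie means that $\Delta_{jn}x_{jn}\asymp\Delta_{j'n}x_{j'n}$. The exponents of $t_{jn}$ in the rates of $\Delta_{jn}$ and $\Delta_{j'n}$ therefore differ by one. By (8), each of $(\partial_j\Delta)\cdot\mathbf b$ and $(\partial_j\Delta-\Delta)\cdot\mathbf b$ contains a term of rate $\omega$ and none of higher rate. By the choice of $\mathbf T^0$, both sums have rate $\omega$.

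Equation (13) now gives $QV_j\asymp\Omega$. Since $Q$ is rational in $\mathbf x$, the rate of $V_j$ lies in $q_n\Gamma$. Equation (12) gives some $h\in H$ with $\Delta_{jh}\,\theta_j\cdot v_h\gtrsim\Omega$. If this product has rate $\omega$, the rate of $\theta_j\cdot v_h$ lies in $q_n\Gamma$. If it has a larger rate, (11) gives $\theta_j\cdot v_h\asymp V_j$, with the same conclusion. By (9), the rate of $V_h$ also lies in $q_n\Gamma$.

Finally, $h<n$ implies $\Delta_{jh}b_{jh}\ll\Omega$, so
$$x_{jn}V_h\asymp\theta_j\cdot v_h\gg b_{jh}\gg x_{jn}q_n^N.$$
The rate of $V_h$ thus exceeds $q_n$, contradicting Step 4. Both cases are impossible, so the dominant term is unique.

*Step 6 (all value vectors).* Write $b_{jh}=(T_j-T_h)\bar b_{jh}$, where $\bar b_{jh}>0$ does not depend on $\mathbf T$. By Step 5, each row $\Delta$ of $B^{-1}$ has one product $\Delta_{jh}\bar b_{jh}$ of largest rate. Hence there are constants $c>0$ and $\lambda\in(0,1)$ such that, in every row and for large $N$, the absolute values of the other products sum to at most $c\lambda^N$ times the absolute value of the dominant one.

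Any two nonzero differences $|T_j-T_h|$ have ratio at most $\kappa(\mathbf T)$. Once $c\lambda^N\kappa(\mathbf T)<1$, each basic variable therefore has the sign of its dominant term. That sign is positive at $\mathbf T^0$, and it is the same for every $\mathbf T$ because the values are ordered. So the basis is primal feasible whenever $m\ge m_0(1+\log\kappa(\mathbf T))$, for a suitable $m_0(\mathbf q,\boldsymbol\pi)$. Dual feasibility does not involve $\mathbf T$, so the basis is optimal.

Let $S_h$ be the basic offsets of report $h$, and let $E$ be the rows whose slacks are nonbasic. Nonsingularity of $B$ makes the system in (ii) square and nonsingular. Dual constraints are tight at basic columns, so Step 2 shows that $S_h$ has at most $g_h$ elements. ∎
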